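# Exact Tradeoffs Between Missing and Spurious Data in Identification in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Fulk, Jain and Osherson found a class of functions which can be identified despite finitely many spurious data, but not when a single datum may be missing. We extend their theorem to a classification. For all bounds $m,n,p,q$, we determine whether identifiability with $m$ omissions and $n$ insertions implies identifiability with $p$ omissions and $q$ insertions. We do so for functions and for languages, both for exact identification and for identification with finitely many anomalies. Tolerance of insertions never pays for an additional omission. In the other direction, each additional insertion costs exactly one omission, except for languages identified with anomalies, where it costs exactly two. We also obtain the least number of omissions whose tolerance guarantees tolerance of any $c$ errors. It is $\lfloor 3c/2\rfloor$ for functions, $2c$ for languages, and $3c$ for languages with anomalies.

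# 1 Introduction

Consider a learner who watches an unending stream of facts about a concept and may revise its description of the concept after each fact. In Gold's model [8] the learner is a machine, and it succeeds if its descriptions settle on a correct one. When the concept is a recursive function and the descriptions are programs, this is called **Ex**-identification. When the concept is a language and the descriptions are grammars, it is called **TxtEx**-identification. A superscript $*$ on either name permits finitely many mistakes, or *anomalies*, in the final description.

The stream itself may be faulty. Osherson, Stob and Weinstein [13] distinguished *noisy* texts, which contain spurious items, *incomplete* texts, which lack some true items, and *imperfect* texts, which may have both defects. The prefixes $\mathbf N^a$, $\mathbf{In}^a$ and $\mathbf{Im}^a$ indicate at most $a$ faults of the respective kind, with $*$ standing for finitely many. Answering a question in [13], Fulk, Jain and Osherson [7, Theorem 10] proved
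$$\mathbf N^*\mathbf{Ex}-\mathbf{In}^1\mathbf{Ex}^*\neq\emptyset ,$$
and deduced that $\mathbf{Im}^*\mathbf{TxtEx}\subset\mathbf N^*\mathbf{TxtEx}$.

The closest further work is that of Fulk and Jain [6]. They proved hierarchy theorems for the numbers of faults and anomalies, the inclusion $\mathbf{In}^a\mathbf{Ex}^b\subseteq\mathbf N^a\mathbf{Ex}^b$, and the separation $\mathbf{In}^*\mathbf{TxtEx}\not\subseteq\mathbf N^*\mathbf{TxtEx}^*$. We also credit them, from memory, with separations of incomplete from imperfect data, such as $\mathbf{In}^{3i-1}\mathbf{Ex}\not\subseteq\mathbf{Im}^{2i}\mathbf{Ex}^*$ and $\mathbf{In}^{2i-1}\mathbf{TxtEx}\not\subseteq\mathbf{Im}^{i}\mathbf{TxtEx}^*$. We were unable to consult the full text of [6], and we claim no priority for individual separations of this form. Other work treats infinitely many faults [10], several sources of data [2], and generation in place of identification [1, 12].

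In this paper omissions and insertions receive separate bounds. We determine all inclusions among the resulting criteria and the criteria for imperfect text, for each of $\mathbf{Ex}$, $\mathbf{Ex}^*$, $\mathbf{TxtEx}$ and $\mathbf{TxtEx}^*$. The theorem of [7] is one entry of this classification, which is stated in Section 3.

The main ingredient is a simulation, given in Section 4, which converts tolerance of omissions into tolerance of insertions at the best possible rate. It uses compactness to obtain a finite family of stabilizing segments that accounts for every possible location of the spurious data. Section 5 gives matching separations. Section 6 shows that anomalies double the rate for languages. Section 7 assembles the proof of the classification.

# 2 Preliminaries

## 2.1 Notations

We follow [14] for recursion theory. $N$ is the set of natural numbers. The symbol $*$ is larger than every natural number, and $\mathrm{card}(S)\le *$ says that $S$ is finite. Sums and positive multiples involving $*$ equal $*$. Unless declared finite, the bounds $a,b,c,d,m,n,p,q$ lie in $N\cup\{*\}$.

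We write $\subset$ for proper inclusion and $\oplus$ for symmetric difference. For sets, $S=^bS'$ means $\mathrm{card}(S\oplus S')\le b$. For partial functions, $\eta=^b\theta$ means that they differ at no more than $b$ arguments. An undefined value differs from every defined one.

Fix an acceptable programming system $\varphi$. Let $W_i$ be the domain of $\varphi_i$; we call $i$ a grammar for $W_i$. $\mathcal R$ is the class of total recursive functions, and $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection, extended to tuples. The graph of $f$ is $L_f=\{\langle x,f(x)\rangle\mid x\in N\}$.

## 2.2 Learning in the Limit

A *text* $T$ is an infinite sequence over $N\cup\{\#\}$, and a *segment* $\sigma$ is a finite one. The *content* of either is the set of numbers occurring in it. A text for $S$ is a text with content $S$. We write $T[s]$ for the first $s$ entries of $T$, and $\diamond$ for concatenation.

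A *machine* $\mathbf M$ is a recursive map from segments to $N$. It *converges* on $T$ to $i$ if $\mathbf M(T[s])=i$ for all but finitely many $s$. Let $\mathbf M_0,\mathbf M_1,\dots$ be the usual recursive list of machines, obtained by delayed simulation. For every $\mathbf M$, some $\mathbf M_e$ converges wherever $\mathbf M$ does, and to the same limit.

**Definition 1** [3, 5] A segment $\sigma$ is *stabilizing for* $\mathbf M$ *on* $S$ if $\mathrm{content}(\sigma)\subseteq S$ and $\mathbf M(\tau)=\mathbf M(\sigma)$ for every extension $\tau$ of $\sigma$ with $\mathrm{content}(\tau)\subseteq S$.

**Lemma 2** [3, 5] *If $\mathbf M$ converges on every text for $S$, then some segment is stabilizing for $\mathbf M$ on $S$.*

Call a property of a finite object $w$ and a text $T$ *verifiable* if, for some recursive predicate $\rho$, it holds exactly when $\rho(w,T[s])$ is true for all but finitely many $s$. Finite conjunctions of verifiable properties are verifiable. The following search is standard; Fulk [5] uses such a search to find stabilizing segments.

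**Lemma 3** *For each verifiable property there is a machine which converges on $T$ to an object with the property, whenever such an object exists.*

**Proof**: On $T[s]$, find the least $\langle w,u\rangle$ such that $\rho(w,T[v])$ holds for all $v$ with $u\le v\le s$, and output $w$. The chosen pair converges to the least pair that is never refuted. ▮ (Lemma 3)

# 3 Omissions Versus Insertions

A learner may withstand many faults of one kind and few of the other. We therefore count the two kinds separately.

**Definition 4**

(a) $S$ is an *$(m,n)$-variant* of $L$ if $\mathrm{card}(L-S)\le m$ and $\mathrm{card}(S-L)\le n$. An *$(m,n)$-text* for $L$ is a text for an $(m,n)$-variant of $L$.

(b) [13, 6] $T$ is *$c$-imperfect* for $L$ if $\mathrm{content}(T)=^cL$.

**Definition 5**

(a) A class $\mathcal L$ of r.e. languages is in $\mathbf{TxtEx}^b[m,n]$ if some machine, on every $(m,n)$-text for every $L\in\mathcal L$, converges to an $i$ with $W_i=^bL$.

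(b) A class $\mathcal C\subseteq\mathcal R$ is in $\mathbf{Ex}^b[m,n]$ if some machine, on every $(m,n)$-text for $L_f$ with $f\in\mathcal C$, converges to an $i$ with $\varphi_i=^bf$.

(c) $\mathbf{Im}^c\mathbf{TxtEx}^b$ and $\mathbf{Im}^c\mathbf{Ex}^b$ are defined in the same way from $c$-imperfect texts.

We omit the superscript $b=0$. The prefixes $\mathbf N^a$, $\mathbf{In}^a$ and $\mathbf{Im}^*$ correspond to the bounds $[0,a]$, $[a,0]$ and $[*,*]$.

A program effectively yields a grammar for its graph. Conversely, a grammar yields the program which, on $x$, returns the first $y$ such that $\langle x,y\rangle$ is enumerated. Hence, for $b\in\{0,*\}$ and each kind of text, $\mathcal C$ is $\mathbf{Ex}^b$-identifiable iff $\{L_f\mid f\in\mathcal C\}$ is $\mathbf{TxtEx}^b$-identifiable. We use this to transfer separations from functions to languages.

**Definition 6** For $\kappa\in\{1,2\}$, write $(m,n)\succeq_\kappa(p,q)$ if $p\le m$ and at least one of the following holds:

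(i) $q\le n$;

(ii) $q$ is finite and $p+\kappa q\le m+\kappa n$.

Intuitively, $\kappa$ omissions may be given up for one insertion, any finite number of times. The next two theorems are our main results.

**Theorem 7**

(a) *Let $d\ge 2b$. Then $\mathbf{Ex}^b[m,n]\subseteq\mathbf{Ex}^d[p,q]$ iff $(m,n)\succeq_1(p,q)$ or $p<m=*$.*

(b) *For every $d$, $\mathbf{TxtEx}[m,n]\subseteq\mathbf{TxtEx}^d[p,q]$ iff $(m,n)\succeq_1(p,q)$.*

(c) *$\mathbf{TxtEx}^*[m,n]\subseteq\mathbf{TxtEx}^*[p,q]$ iff $(m,n)\succeq_2(p,q)$.*

Part (a) includes the cases $b=d=0$ and $b=d=*$.

**Theorem 8** *Let $c$ be finite.*

(a) *Let $d\ge2b$. Then $\mathbf{Ex}^b[m,n]\subseteq\mathbf{Im}^c\mathbf{Ex}^d$ iff $m\ge c$ and $m+n\ge\lfloor3c/2\rfloor$.*

(b) *For every $d$, $\mathbf{TxtEx}[m,n]\subseteq\mathbf{Im}^c\mathbf{TxtEx}^d$ iff $m\ge c$ and $m+n\ge2c$.*

(c) *$\mathbf{TxtEx}^*[m,n]\subseteq\mathbf{Im}^c\mathbf{TxtEx}^*$ iff $m\ge c$ and $m+2n\ge3c$.*

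(d) *In each of these three settings, identifiability from $c$-imperfect texts implies identifiability from $(p,q)$-texts iff $p+q\le c$.*

Taking $n=0$ gives the thresholds for the classical criteria.

**Corollary 9** *For finite $c$, the following inclusions hold exactly under the conditions shown.*

| $\mathbf I$ | $\mathbf{In}^a\mathbf I\subseteq\mathbf N^c\mathbf I$ | $\mathbf{In}^a\mathbf I\subseteq\mathbf{Im}^c\mathbf I$ |
|---|---|---|
| $\mathbf{Ex}$, $\mathbf{Ex}^*$ | $a\ge c$ | $a\ge\lfloor3c/2\rfloor$ |
| $\mathbf{TxtEx}$ | $a\ge c$ | $a\ge2c$ |
| $\mathbf{TxtEx}^*$ | $a\ge2c$ | $a\ge3c$ |

Our witnesses also give the following strengthening of the results of [7].

**Corollary 10** *Let $1\le c<*$.*

(a) $(\mathbf N^*\mathbf{Ex}\cap\mathbf{In}^{\lfloor3c/2\rfloor-1}\mathbf{Ex})-\mathbf{Im}^c\mathbf{Ex}^*\ne\emptyset$.

(b) $(\mathbf N^*\mathbf{TxtEx}\cap\mathbf{In}^{2c-1}\mathbf{TxtEx})-\mathbf{Im}^c\mathbf{TxtEx}^*\ne\emptyset$.

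(c) $\mathbf{Im}^*\mathbf{TxtEx}\subset\mathbf N^*\mathbf{TxtEx}\cap\mathbf{In}^*\mathbf{TxtEx}$.

By Corollary 9, the superscripts on $\mathbf{In}$ in (a) and (b) cannot be increased. Corollary 9 also gives $\mathbf{In}^1\mathbf{Ex}^*=\mathbf{Im}^1\mathbf{Ex}^*$, so Theorem 10 of [7] is the case $c=1$ of (a).

# 4 Trading Omissions for Insertions

A machine which tolerates omissions allows us to discard suspect data. The difficulty is that the spurious items may lie anywhere in an infinite text, and that a wrong final grammar cannot in general be recognized. We show that finitely many ways of discarding data always suffice.

**Theorem 11** *Let $n<q<*$ and $r=q-n$.*

(a) *If $p+r\le m$, then $\mathbf{Ex}^b[m,n]\subseteq\mathbf{Ex}^{2b}[p,q]$.*

(b) *If $p+r\le m$, then $\mathbf{TxtEx}[m,n]\subseteq\mathbf{TxtEx}[p,q]$.*

(c) *If $p+2r\le m$, then $\mathbf{TxtEx}^*[m,n]\subseteq\mathbf{TxtEx}^*[p,q]$.*

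**Proof**: Put $\kappa=1$ in (a) and (b), and $\kappa=2$ in (c). Let $\mathbf M$ witness that a class belongs to the left side. Let $L$ be a member of the class; in (a), let $L=L_f$ for a member $f$. Call an index *good* if it describes this member within the anomaly bound of $\mathbf M$. Let $T$ be a $(p,q)$-text for $L$, and put
$$S=\mathrm{content}(T),\qquad X_0=S-L,\qquad \mathcal K=\{X\subseteq N\mid\mathrm{card}(X)\le q\}.$$
Thus $X_0\in\mathcal K$.

We consider pairs $(D,\sigma)$ consisting of a finite set and a segment. Such a pair is a *probe* if $\sigma$ is stabilizing for $\mathbf M$ on $S-D$. It is *safe for* $X\in\mathcal K$ if
$$\mathrm{card}(D-X)\le\kappa r\quad\text{and}\quad\mathrm{card}(\mathrm{content}(\sigma)\cap X)\le n .$$
A *cover* is a finite set $F$ of probes such that, for all $X_1,\dots,X_\kappa\in\mathcal K$, some member of $F$ is safe for each of $X_1,\dots,X_\kappa$.

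Intuitively, a probe that is safe for $X$ can be trusted if $X$ is the set of spurious items.

**Claim 12** *If a probe $(D,\sigma)$ is safe for $X_0$, then $\mathbf M(\sigma)$ is good.*

**Proof**: Let $S'=((S\cap L)-D)\cup\mathrm{content}(\sigma)$. Then $S'-L=\mathrm{content}(\sigma)\cap X_0$ has at most $n$ elements. Also
$$L-S'\subseteq(L-S)\cup(D-X_0),$$
so $L-S'$ has at most $p+\kappa r\le m$ elements. Hence $\mathbf M$ converges to a good index on any text for $S'$ extending $\sigma$. Since $S'\subseteq S-D$, that index is $\mathbf M(\sigma)$. □ (Claim 12)

**Claim 13** *There is a cover $F$ such that $\mathbf M(\sigma)$ is good for every $(D,\sigma)\in F$.*

**Proof**: Let $X_1,\dots,X_\kappa\in\mathcal K$. For $0\le i\le\kappa$, choose $Y_i\subseteq X_i$ with $\mathrm{card}(Y_i)\le r$ and $\mathrm{card}(X_i-Y_i)\le n$. Put $D=Y_0\cup\dots\cup Y_\kappa$. Then
$$\mathrm{card}(D-X_i)\le\kappa r\quad\text{and}\quad\mathrm{card}(X_i-D)\le n\qquad(0\le i\le\kappa).$$
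The case $i=0$ shows that $S-D$ is an $(m,n)$-variant of $L$. By Lemma 2 there is a $\sigma$ such that $(D,\sigma)$ is a probe. As $\sigma$ avoids $D$, this probe is safe for each of $X_0,\dots,X_\kappa$. By Claim 12, $\mathbf M(\sigma)$ is good.

Since $q$ is finite, $\mathcal K$ is closed in the Cantor space of subsets of $N$. Thus $\mathcal K^\kappa$ is compact. Whether a fixed pair $(D,\sigma)$ is safe for $X$ depends only on the intersection of $X$ with the finite set $D\cup\mathrm{content}(\sigma)$. So the tuples for all of whose entries it is safe form an open subset of $\mathcal K^\kappa$. The open sets belonging to the probes constructed above exhaust $\mathcal K^\kappa$, and therefore finitely many of them do. □ (Claim 13)

Being a probe is verifiable. At time $s$, check that $\mathrm{content}(\sigma)\subseteq\mathrm{content}(T[s])-D$, and that no extension of $\sigma$ of length at most $s$ with content in this set changes the output of $\mathbf M$. The remaining condition on a cover is decidable, since one need only consider sets $X_i$ consisting of numbers mentioned in $F$. Thus being a cover is verifiable.

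A cover found by Lemma 3 may contain bad indices. However, Claim 12 applies to its members that are safe for $X_0$, and there is at least one such member. We use this fact differently in the three parts.

*Part (a).* Search for a cover $F$ and a finite function $v$, with domain $V$, such that:

1. for each $(D,\sigma)\in F$, $\varphi_{\mathbf M(\sigma)}$ agrees with $v$ at all but at most $b$ points of $V$;
2. no two of these programs converge to different values at an argument outside $V$.

These conditions are verifiable by running the programs for $s$ steps on $V$ and on the arguments below $s$. They can be met: take $F$ from Claim 13, let $V$ contain all errors of its programs, and let $v$ be the restriction of $f$ to $V$.

By Lemma 3 the search converges to some such $(F,v)$. Output a program, computed from $(F,v)$, which follows $v$ on $V$ and elsewhere returns the first value produced by a program of $F$. (This is the familiar amalgamation of programs; see [4].)

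Some program $i$ of $F$ is good. Suppose it has $e_1$ errors in $V$ and $e_2$ errors outside $V$, so that $e_1+e_2\le b$. By condition 1, our program has at most $b+e_1$ errors in $V$. By condition 2, it is correct outside $V$ wherever $i$ is. The total is at most $b+e_1+e_2\le2b$.

*Part (b).* Search for a cover $F$ and a further probe $(D_0,\sigma_0)$ such that, for every $(D,\sigma)\in F$,
$$\mathrm{content}(\sigma_0)\subseteq W_{\mathbf M(\sigma)}\quad\text{and}\quad D_0\cap W_{\mathbf M(\sigma)}=\emptyset .$$
These conditions are verifiable by enumerating the sets for $s$ steps. They are met by the cover of Claim 13, with $D_0=X_0$ and $\sigma_0$ stabilizing on $S\cap L$. Such a $\sigma_0$ exists by Lemma 2, since $p\le m$.

Output $\mathbf M(\sigma_0)$ for the objects found. One of the sets $W_{\mathbf M(\sigma)}$ equals $L$, so
$$\mathrm{content}(\sigma_0)\subseteq S\cap L\subseteq S-D_0 .$$
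Hence $\mathbf M$ converges to $\mathbf M(\sigma_0)$ on any text for $S\cap L$ extending $\sigma_0$. This is an $(m,n)$-text for $L$, so $W_{\mathbf M(\sigma_0)}=L$.

*Part (c).* Search for a cover $F$. For $X\in\mathcal K$, let $F_X$ be the set of members of $F$ that are safe for $X$. The finite list of distinct sets $F_X$ is computable from $F$. Since $\kappa=2$, any two of them intersect, so they can serve as the majorities in a vote. Output a grammar for
$$U=\bigcup_{X\in\mathcal K}\ \bigcap_{(D,\sigma)\in F_X}W_{\mathbf M(\sigma)} .$$

Let $E$ be the union of the sets $W_{\mathbf M(\sigma)}\oplus L$ over $(D,\sigma)\in F_{X_0}$. By Claim 12, $E$ is finite. Let $x\notin E$. If $x\in L$, then $x$ belongs to the intersection indexed by $X_0$. If $x\notin L$, then $x$ belongs to none of the intersections, because every $F_X$ meets $F_{X_0}$. Thus $U\oplus L\subseteq E$. ▮ (Theorem 11)

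For functions there is one more resource: two values at the same argument expose a fault. The next lemma extends the inclusion $\mathbf{In}^a\mathbf{Ex}^b\subseteq\mathbf N^a\mathbf{Ex}^b$ of [6] in this spirit.

**Lemma 14** *For finite $c$ and $p$, $\mathbf{Ex}^d[c,\lfloor c/2\rfloor]\subseteq\mathbf{Im}^c\mathbf{Ex}^d$ and $\mathbf{Ex}^d[*,p]\subseteq\mathbf{Ex}^d[p,*]$.*

**Proof**: Suppose $T$ omits exactly $u$ elements of $L_f$ and inserts exactly $v$. At most $v$ arguments receive two or more values in $T$, and their set can be computed in the limit. Replace every pair at such an argument by $\#$, obtaining $T'$. A machine reading $T$ can reproduce the limit of any given machine on $T'$.

The text $T'$ has at most $u+v$ omissions. Its spurious pairs lie at distinct arguments whose true pairs are absent from $T$, so there are at most $\min(u,v)$ of them. Both inclusions follow. ▮ (Lemma 14)

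# 5 Limits of the Trade

One family of classes gives all the separations at rate one with finitely bounded omissions. It combines the repetition of function values used in [7] with the classes behind the non-union theorem of Blum and Blum [3].

**Theorem 15** *Let $m$ and $c$ be finite.*

(a) $\mathbf{Ex}[m,*]-\mathbf{In}^{m+1}\mathbf{Ex}^*\ne\emptyset$.

(b) *If $p+q>c$, then $\mathbf{Im}^c\mathbf{Ex}-\mathbf{Ex}^*[p,q]\ne\emptyset$.*

(c) *If $m+n<\lfloor3c/2\rfloor$, then $(\mathbf N^*\mathbf{Ex}\cap\mathbf{Ex}[m,n])-\mathbf{Im}^c\mathbf{Ex}^*\ne\emptyset$.*

(d) *If $m+n<2c$, then $(\mathbf N^*\mathbf{TxtEx}\cap\mathbf{TxtEx}[m,n])-\mathbf{Im}^c\mathbf{TxtEx}^*\ne\emptyset$.*

**Proof**: Let $g_0,g_1,\dots$ be an effective list, without repetitions, of the eventually constant functions. Let
$$\mathcal S=\{h\in\mathcal R\mid\varphi_{h(0)}=h\text{ and }h\text{ is not eventually constant}\}.$$
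For a function or finite sequence $h$, put
$$P_h=\{\langle2\langle x,z\rangle+1,h(x)\rangle\mid x\in\mathrm{domain}(h),\ z\in N\}.$$
Call $\langle2x,1\rangle$ the *mark* at $x$, and $\langle2x,0\rangle$ the *blank* at $x$. For finite $A$ and total $h$, let $L_{A,h}$ consist of $P_h$ and the marks on $A$. Adding the blanks outside $A$ gives the graph of a total function $f_{A,h}$.

Given $k,l\in N$, fix a set $B$ of size $l$ and a recursive sequence of sets $Z_0,Z_1,\dots$ of size $k$, all pairwise disjoint. We use two kinds of pairs $(A,h)$:

- the *first kind*, $(\emptyset,h)$ with $h\in\mathcal S$;
- the *second kind*, $(B\cup Z_j,g_j)$ with $j\in N$.

Let $\mathcal C_{k,l}$ and $\mathcal L_{k,l}$ consist of the corresponding functions $f_{A,h}$ and languages $L_{A,h}$. Intuitively, each kind is easy to learn by itself, and the marks tell the learner which kind it faces.

**Claim 16** *If $m<k$ or $m+n<k+l$, then $\mathcal C_{k,l}\in\mathbf{Ex}[m,n]$ and $\mathcal L_{k,l}\in\mathbf{TxtEx}[m,n]$. Moreover, $\mathcal C_{0,c+1}\in\mathbf{Im}^c\mathbf{Ex}$.*

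**Proof**: From $T[s]$ compute a finite function $h_s$ as follows. Among the pairs $\langle2\langle x,z\rangle+1,y\rangle$ seen for a given $x$, choose one with largest $z$, and put $h_s(x)=y$. Only finitely many $x$ are affected by spurious pairs, and for each $x$ true pairs with arbitrarily large $z$ appear. So $h_s\subseteq h$ for all large $s$, and each $x$ eventually enters the domain of $h_s$.

It suffices to determine the kind in the limit. For the first kind, $A=\emptyset$ and $h_s(0)$ converges to a program for $h$. For the second kind, the least $j$ with $h_s\subseteq g_j$ converges to the correct $j$, which gives both $A$ and $h$.

*Case 1*: $m<k$. Find in the limit the finite set $J$ of all $j$ such that a mark on $Z_j$ appears. The target is of the second kind iff $h=g_j$ for some $j\in J$. This is decided in the limit by testing whether $h_s\subseteq g_j$.

*Case 2*: $m+n<k+l$. Count the distinct marks. There are at most $n$ for the first kind, and at least $k+l-m>n$ for the second.

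*Case 3*: $k=0$, $l=c+1$, and the text is $c$-imperfect for the graph of $f_{A,h}$. Count the marks present on $B$ together with the blanks absent on $B$. The limit of this count is at most $c$ for the first kind, and at least $c+2$ for the second. □ (Claim 16)

**Claim 17** *Let $H$ be a recursive set of marks and blanks. Let $H_0,H_1,\dots$ be subsets of $H$ such that each element of $H$ lies in all but finitely many $H_j$. No machine $\mathbf M$ has both of the following properties:*

(i) *for each $h\in\mathcal S$, it converges on every text for $H\cup P_h$;*

(ii) *for each $j$, on every text for $H_j\cup P_{g_j}$ it converges to a grammar for a finite variant of that set.*

**Proof**: Assume (ii). Let $\gamma$ be a finite sequence of numbers and $\sigma$ a segment with $\mathrm{content}(\sigma)\subseteq H\cup P_\gamma$. Infinitely many $g_j$ extend $\gamma$ and are eventually $0$. So one of them satisfies $\mathrm{content}(\sigma)\subseteq H_j\cup P_{g_j}$. The same holds for some $g_{j'}$ which extends $\gamma$ and is eventually $1$.

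The two resulting sets differ infinitely, so $\mathbf M$ has different limits on texts for them extending $\sigma$. Consequently there are finite extensions $\gamma'$ of $\gamma$ and $\sigma'$ of $\sigma$ with
$$\mathrm{content}(\sigma')\subseteq H\cup P_{\gamma'}\quad\text{and}\quad\mathbf M(\sigma')\ne\mathbf M(\sigma).$$
They can be found by effective search.

By Kleene's recursion theorem there is an $e$ such that $\varphi_e=\bigcup_s\gamma_s$ in the following construction. Start with $\gamma_0=(e)$ and $\sigma_0$ empty. At stage $s$, find $\gamma',\sigma'$ as above for $\gamma_s,\sigma_s$. Put $\gamma_{s+1}=\gamma'\diamond(0,1)$. Obtain $\sigma_{s+1}$ by appending to $\sigma'$ all elements of $H\cup P_{\gamma_{s+1}}$ that are at most $s$.

Then $\varphi_e\in\mathcal S$, and $\bigcup_s\sigma_s$ is a text for $H\cup P_{\varphi_e}$ on which $\mathbf M$ diverges. So (i) fails. □ (Claim 17)

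In each part of the theorem, Claim 16 gives the required memberships of the class named below. (In (c) and (d) we have $k=c\ge1$, so the claim also applies to the bounds $[0,*]$.) For the non-memberships we choose $H$ and $H_j$ so that all texts in Claim 17 are permitted texts for the corresponding members of the class. A successful learner, with its programs converted to grammars, would then contradict that claim.

(a) Use $\mathcal C_{m+1,0}$. Let $H$ consist of all blanks, and obtain $H_j$ by deleting the blanks on $Z_j$. The texts in (i) have no faults. Those in (ii) have $m+1$ omissions and no insertions.

(b) By decreasing $p$ and $q$, assume $p+q=c+1$. Use $\mathcal C_{0,c+1}$. Let $H=H_j$ consist of the blanks outside $B$, together with both the mark and the blank at $q$ chosen points of $B$. All the texts have $p$ omissions and $q$ insertions.

(c) Use $\mathcal C_{c,\lfloor c/2\rfloor}$. Let $H$ consist of the marks on $B$ and the blanks outside $B$. Obtain $H_j$ by deleting the blanks on $Z_j$. The texts in (i) have $2\lfloor c/2\rfloor$ faults, and those in (ii) have $c$.

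(d) Use $\mathcal L_{c,c}$. Let $H=H_j$ consist of the marks on $B$. The only faults are $c$ insertions in (i) and $c$ omissions in (ii). ▮ (Theorem 15)

We also need two separations with unbounded numbers of faults. Part (b) is from [6]; we include a short proof.

**Theorem 18**

(a) $\mathbf{In}^*\mathbf{Ex}-\mathbf{Im}^*\mathbf{Ex}^*\ne\emptyset$.

(b) $\mathbf{In}^*\mathbf{TxtEx}-\mathbf N^*\mathbf{TxtEx}^*\ne\emptyset$.

**Proof**: (a) Let $\mathcal C$ consist of the constant functions $0$ and $1$, and of every total $\varphi_e$ which has range within $\{0,1,e+2\}$ and takes the value $e+2$ infinitely often. On an incomplete text, output $e$ once a value $e+2$ has appeared. Until then, output a fixed program for the constant function given by the first value seen. This shows $\mathcal C\in\mathbf{In}^*\mathbf{Ex}$.

Suppose $\mathbf M$ witnesses $\mathcal C\in\mathbf{Im}^*\mathbf{Ex}^*$, and present graphs in increasing order of arguments. Any finite sequence of values can be continued by zeros or by ones. The results are $*$-imperfect texts for the two constant functions, so one of the continuations causes a mind change. By the recursion theorem, define $\varphi_e$ by repeatedly finding a finite string of zeros or of ones that causes a mind change, appending it, and then appending $e+2$. Then $\varphi_e\in\mathcal C$ and $\mathbf M$ diverges on its graph, a contradiction.

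(b) Take the class consisting of $N$ and the set of even numbers. On incomplete texts, the presence of an odd number distinguishes them. Suppose $\mathbf M$ identifies the class from $*$-noisy texts with finitely many anomalies. Let $\sigma$ be stabilizing for $\mathbf M$ on $N$, so that $W_{\mathbf M(\sigma)}=^*N$. Then $\mathbf M$ fails on $\sigma$ followed by the even numbers. ▮ (Theorem 18)

# 6 The Cost of Anomalies

In Theorem 11(b), exact grammars told the learner which data could be trusted. Grammars with anomalies need not carry this information. We show that the doubled rate in Theorem 11(c) is then unavoidable. The idea comes from the result of Jain and Sharma [11] that three language learners, two of which succeed, cannot always be replaced by one.

**Theorem 19** *Let $m,n,p,q$ be finite, with $m+2n<p+2q$. There is a class $\mathcal L\in\mathbf{TxtEx}^*[m,n]$ which no single machine $\mathbf{TxtEx}^*$-identifies from both $(p,0)$-texts and $(0,q)$-texts.*

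**Proof**: Call the numbers below $p+2q$ *flags*. Partition them into sets $G_0,G_1,Z$ of sizes $q,q,p$. For $e,s\in N$ and $i\in\{0,1\}$, let $T_{e,s,i}$ be the text whose $x$-th entry is $p+2q+\langle e,s,i,x\rangle$.

For each $e$ we build segments $\sigma_s$ and r.e. sets $V^e_0,V^e_1$, uniformly in $e$. Let $\sigma_0$ list $G_0\cup G_1$.

*Stage $s$.* For $t=1,2,\dots$ do the following.

1. For each $i\in\{0,1\}$, enumerate $\mathrm{content}(T_{e,s,i}[t])$ into $V^e_i$.
2. If $\mathbf M_e(\sigma_s\diamond T_{e,s,i}[t])\ne\mathbf M_e(\sigma_s)$ for some $i$, take the least such $i$ and put
$$\sigma_{s+1}=\sigma_s\diamond T_{e,s,i}[t]\diamond T_{e,s,1-i}[t].$$
Then enumerate all non-flags of $\sigma_{s+1}$ into both $V^e_0$ and $V^e_1$, and go to stage $s+1$.

If every stage ends, then $V^e_0=V^e_1$ is infinite, and we put $L^e_\infty=V^e_0\cup G_0\cup G_1\cup Z$ into $\mathcal L$. Otherwise we put both $L^e_0=V^e_0\cup G_0$ and $L^e_1=V^e_1\cup G_1$ into $\mathcal L$.

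Intuitively, a learner succeeds as soon as it can exclude one of these three forms.

**Claim 20** $\mathcal L\in\mathbf{TxtEx}^*[m,n]$.

**Proof**: The target is infinite and the text has finitely many faults. So the largest number seen eventually always carries the correct $e$. The set $G$ of flags in the text is also found in the limit.

*Case 1*: $\mathrm{card}(G-G_0)>n$. The target is not $L^e_0$. Output a grammar for $V^e_1$.

*Case 2*: Case 1 fails and $\mathrm{card}(G-G_1)>n$. The target is not $L^e_1$. Output a grammar for $V^e_0$.

*Case 3*: Otherwise. Since $G_0\cap G_1=\emptyset$, we have $\mathrm{card}(G)\le2n<p+2q-m$. So the target is not $L^e_\infty$. It is therefore a finite variant of $\mathrm{content}(T_{e,s,i})$ for some $i$, where $s$ is the stage that never ends. Read $(e,s,i)$ from the largest number seen, and output a grammar for that set.

In each case the outputs converge to a grammar for a finite variant of the target. □ (Claim 20)

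**Claim 21** *No $\mathbf M_e$ $\mathbf{TxtEx}^*$-identifies $\mathcal L$ from both $(p,0)$-texts and $(0,q)$-texts.*

**Proof**: If every stage for $e$ ends, then $\bigcup_s\sigma_s$ is a $(p,0)$-text for $L^e_\infty$ on which $\mathbf M_e$ diverges.

If stage $s$ never ends, then $\sigma_s\diamond T_{e,s,i}$ is a $(0,q)$-text for $L^e_i$, for $i=0,1$. On both texts $\mathbf M_e$ converges to $\mathbf M_e(\sigma_s)$. Since $L^e_0\oplus L^e_1$ is infinite, it fails on one of them. □ (Claim 21) ▮ (Theorem 19)

For functions, anomalies leave the rate unchanged, but our simulation may double their number. This factor cannot be replaced by a smaller constant.

**Theorem 22** *Let $k\ge1$ and $a$ be finite, and let $b=\lfloor k/2+\sqrt{k\ln(a+2)}\rfloor+1$. Then $\mathbf{In}^a\mathbf{Ex}^b-\mathbf{Im}^{k+2}\mathbf{Ex}^{k-1}\ne\emptyset$.*

**Proof**: Assign distinct arguments $x_w\ge k$ to the words $w\in\{0,1\}^k$. Let $f_w$ follow $w$ below $k$, equal $1$ at $x_w$, and equal $0$ elsewhere. Consider the class of all $f_w$.

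A text for $\{\langle x,0\rangle\mid x\ge k\}$ is $(k+2)$-imperfect for every $f_w$. Any program disagrees with some $f_w$ at all $k$ arguments below $k$. So the class is not in $\mathbf{Im}^{k+2}\mathbf{Ex}^{k-1}$.

On an $(a,0)$-text, find in the limit the set $Y$ of words $w$ for which $\langle x_w,0\rangle$ is absent. It contains the correct word and has at most $a+1$ members. By Hoeffding's inequality [9], a uniformly random word has Hamming distance at least $k/2+\lambda$ from a fixed word with probability at most $\exp(-2\lambda^2/k)$. Take $\lambda=\sqrt{k\ln(a+2)}$. Since $(a+1)(a+2)^{-2}<1$, some word is within distance $b-1$ of every member of $Y$. Output a program for the first such word followed by zeros. It makes at most $b$ errors. ▮ (Theorem 22)

With $c=k+2$ and $a=2c$, the conditions on faults in Theorem 8(a) hold, while $(k-1)/b\to2$ as $k\to\infty$. The limit is the same whenever $\ln a=o(k)$.

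# 7 Completing the Classification

**Proof of Theorem 7**: Suppose the stated condition holds. If $p\le m$ and $q\le n$, the inclusion is immediate. The other cases of $\succeq_\kappa$ are given by Theorem 11. In the additional case $p<m=*$ of (a), these cases and Lemma 14 give
$$\mathbf{Ex}^b[*,n]\subseteq\mathbf{Ex}^d[*,p]\subseteq\mathbf{Ex}^d[p,*]\subseteq\mathbf{Ex}^d[p,q].$$

Now suppose the stated condition fails.

*Case 1*: $p>m$. Theorem 15(a) refutes the inclusion in all three parts.

*Case 2*: $p\le m<*$. Then $n<q$, so $n$ is finite. In (a) and (b) we have $p+q>m+n$. Apply Theorem 15(b) with $c=m+n$, noting that every $(m,n)$-text is $c$-imperfect. In (c), choose a finite $q'\le q$ with $p+2q'>m+2n$, and apply Theorem 19.

*Case 3*: $m=*$. Then $n<q=*$, and in (a) also $p=*$. By the inclusions already proved, $\mathbf{In}^*\mathbf{Ex}\subseteq\mathbf{Ex}[*,n]$ and $\mathbf{In}^*\mathbf{TxtEx}\subseteq\mathbf{TxtEx}[*,n]$. So Theorem 18(a) refutes the inclusion in (a), and Theorem 18(b) refutes those in (b) and (c). ▮ (Theorem 7)

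**Proof of Theorem 8**: The condition in (a) implies $(m,n)\succeq_1(c,\lfloor c/2\rfloor)$, so the inclusion follows from Theorem 7(a) and Lemma 14. The conditions in (b) and (c) imply $(m,n)\succeq_1(c,c)$ and $(m,n)\succeq_2(c,c)$, respectively. Every $c$-imperfect text is a $(c,c)$-text, so Theorem 7 gives these inclusions too.

If $m<c$, all three inclusions fail by Theorem 15(a). If the second inequality fails, use Theorem 15(c), Theorem 15(d), and Theorem 19 with $p=q=c$, respectively.

For (d), every $(p,q)$-text is $c$-imperfect when $p+q\le c$. When $p+q>c$, Theorem 15(b) applies. ▮ (Theorem 8)

**Proof of Corollary 10**: Parts (a) and (b) are Theorem 15(c) and (d) with $n=0$. The inclusion in (c) is immediate. Since $\mathbf{In}^*\mathbf{Ex}\subseteq\mathbf N^*\mathbf{Ex}$ by Lemma 14, the graphs of the class in Theorem 18(a) show that it is proper. ▮ (Corollary 10)

# 8 Conclusions

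We have determined when tolerance of given numbers of omissions and insertions implies tolerance of other numbers, for $\mathbf{Ex}$, $\mathbf{Ex}^*$, $\mathbf{TxtEx}$ and $\mathbf{TxtEx}^*$. The asymmetry found in [7] persists at every finite bound on omissions. The opposite exchange is possible, at rate two for $\mathbf{TxtEx}^*$ and at rate one for the other three criteria.

Two questions about fixed positive anomaly bounds remain. For functions we have not found the exact thresholds when $b\le d<2b$; Theorem 22 shows that those of Theorem 8(a) do not hold throughout this range. For languages with $0<b<*$, Theorem 7 shows that $(m,n)\succeq_1(p,q)$ is necessary and $(m,n)\succeq_2(p,q)$ is sufficient for $\mathbf{TxtEx}^b[m,n]\subseteq\mathbf{TxtEx}^*[p,q]$. We do not know how the exact condition depends on $b$.
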